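# A SHORT PROOF OF THE SOLUTION-PATH THEOREM FOR SPARSE DIFFERENTIAL NETWORKS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The main theorem of Nikahd and Motahari states that an active-set algorithm traces the unique, piecewise linear solution path of the lasso-penalized D-trace problem for positive semi-definite covariance estimates. We give a short proof based on two elementary identities. One certifies optimality and uniqueness. The other treats entry events, exit events and ties together. The printed statement needs three corrections, concerning a sign, uniqueness at the last knot, and simultaneous events. We prove the corrected theorem for all positive semi-definite inputs, and show that the original algorithm needs no change when edges enter or leave one at a time. The first identity also gives a short proof of the accompanying support recovery guarantees.

*Key words and phrases:* D-trace loss, differential network, homotopy method, least-index rule, non-paranormal model.

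## 1. Introduction

When a system is observed under two conditions, the change in its dependence structure can be described by the difference of two precision matrices, called the differential network. Yuan et al. (2017) estimate this difference directly with a lasso-penalized D-trace loss. Nikahd and Motahari (in press), hereafter NM, compute the estimator over a whole range of penalties. Their Theorem 1 asserts that the minimizer is unique, is affine between consecutive knots, and is found by their algorithm. According to their outline, the proof combines a continuity theorem from parametric optimization (Still, 2018), the subgradient conditions, and an induction over changes of the active set.

Path following for the lasso goes back to Osborne et al. (2000) and Efron et al. (2004); see also Rosset and Zhu (2007) and Tibshirani (2013). Piecewise linearity has a short proof under a rank assumption (Mairal and Yu, 2012, Lemma 2). The delicate point is that the updated active set is correct below each knot. The classical arguments assume that one variable changes at a time. Bringmann et al. (2018) remove this assumption by characterizing the outgoing directions through nonnegative least squares. They prove termination separately, and recover the classical update by three further lemmas. These lasso results do not directly cover the D-trace problem, whose objective can be unbounded below and whose off-diagonal variables always move in pairs.

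The closest work uses linear complementarity (Cottle et al., 1992). Gärtner et al. (2009) follow general convex quadratic programs by running the criss-cross method just beyond each knot. The preprint *cvxcla* (2026) resolves ties in portfolio selection by the least-index rule of Murty (1974). Both invoke existing termination theorems for these rules. Termination proofs are given by Klafszky and Terlaky (1989) and Rohn (1990).

### 1.1 Our contribution

In terms of simplicity, we reduce the analysis of a knot to the inequality $(\mathbf x-\mathbf x')^\top\Gamma(\mathbf x-\mathbf x')\ge0$, where $\Gamma$ is the Hessian and $\mathbf x,\mathbf x'$ are the candidate solutions for two active sets. The proof of the path theorem cites no outside result. It needs no continuity or existence theorem, block inversion, auxiliary optimization problem or pivot tableau.

The ingredients are classical. Lemma 1 is the usual lasso certificate, and Lemma 2 is the monotonicity inequality of linear complementarity. The tie rule is Murty's, applied just beyond the knot as in Gärtner et al. (2009). Examining the largest index in a cycle is the device of Bland (1977). Our contribution is to arrange these into one short induction that gives correctness, uniqueness and termination.

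In terms of scope, NM's Theorem 1 is false as printed, so we prove it with three corrections.

1. The linear term of the loss must change sign (Section 2.1).
2. Uniqueness can fail at the last knot $\lambda_T$ (Section 3.1). NM's own Remark 1 uses the correct range $(\lambda_T,\infty)$.
3. When distinct edges tie, the update can be wrong (Section 3.2). We add a safeguard for ties instead of assuming that they do not occur.

In terms of statistical guarantees, Lemma 1 also yields NM's Theorems 2 and 3. For their printed penalty, the error constant in Theorem 2 must be multiplied by $5/4$ (Section 3.3).

Section 2 states the theorems, Section 3 gives the counterexamples, and Section 4 concludes. Full proofs follow in the Supplementary Materials. Our comparisons refer to NM's main text, as their online supplement was not available to us.

### 1.2 Notations

Vectors $\mathbf x=\operatorname{vec}(\Delta)$ are indexed by pairs $u=(i,j)\in[d]\times[d]$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_{1,\infty}$ is the largest absolute row sum. The symmetric difference of sets is $S\triangle S'$. A property holds *just below* $a\in(0,\infty]$ if it holds on some interval $(a',a)$ with $a'<a$.

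## 2. Material and Methods

### 2.1 Problem setting

Let $\widehat\Sigma,\widehat\Sigma'\in\mathbb R^{d\times d}$ be positive semi-definite, and put

$$\Gamma=\tfrac12\big(\widehat\Sigma\otimes\widehat\Sigma'+\widehat\Sigma'\otimes\widehat\Sigma\big)\succeq0,\qquad \mathbf v=\operatorname{vec}\big(\widehat\Sigma-\widehat\Sigma'\big).$$

The lasso-penalized D-trace objective is

$$F_\lambda(\mathbf x)=\tfrac12\mathbf x^\top\Gamma\mathbf x+\mathbf v^\top\mathbf x+\lambda\|\mathbf x\|_1. \tag{2.1}$$

NM print the loss with $-\mathbf v^\top\mathbf x$. Their path formula, their algorithm and their target $\Delta^*=\Sigma^{-1}-(\Sigma')^{-1}$ all correspond to (2.1). The minimizers of the printed objective are the negatives of those of (2.1).

### 2.2 Proposed algorithm

A *signed index* is a pair $k=(u,\sigma)$ with $\sigma=\pm1$. An active set $\mathcal A$ with signs $\mathbf s$ is recorded as the *pattern* $S=\{(u,s_u):u\in\mathcal A\}$. A pattern is *regular* if it is empty or $\Gamma_{\mathcal A,\mathcal A}$ is invertible. Since $\Gamma\succeq0$, an invertible principal block is positive definite, so subsets of regular patterns are regular.

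For regular $S$, define $\mathbf x=\mathbf x^S(\lambda)$ by

$$\mathbf x_{\mathcal A}=-(\Gamma_{\mathcal A,\mathcal A})^{-1}(\mathbf v_{\mathcal A}+\lambda\mathbf s),\qquad \mathbf x_{\mathcal A^c}=0. \tag{2.2}$$

With $\mathbf r=\Gamma\mathbf x+\mathbf v$, this is the only solution of

$$r_u=-\lambda s_u\quad(u\in\mathcal A),\qquad x_u=0\quad(u\notin\mathcal A). \tag{2.3}$$

The *slacks* of $S$ are the affine functions of $\lambda$ given by

$$\ell^S_{(u,\sigma)}(\lambda)=\begin{cases}\sigma x_u,&(u,\sigma)\in S,\\ \lambda+\sigma r_u,&(u,\sigma)\notin S.\end{cases}$$

An *edge* is a set $\{((i,j),\sigma),((j,i),\sigma)\}$, which is a singleton if $i=j$. Transposition commutes with $\Gamma$ and fixes $\mathbf v$. Hence, if $S$ is a union of edges, the members of any edge have the same slack. It follows that all patterns in the algorithm below are unions of edges. Fix an ordering of the edges.

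**Algorithm 1.** *Input:* $\widehat\Sigma,\widehat\Sigma'\succeq0$ and an active-set bound $c>0$.

1. Set $t=0$, $\lambda_0=\infty$ and $S_0=\emptyset$.
2. Let $\lambda_{t+1}$ be the largest zero in $(0,\lambda_t)$ of a nonconstant slack of $S_t$. If there is none, set $\lambda_{t+1}=0$ and stop.
3. Consider the signed indices attaining this maximum. If some belong to $S_t$, delete those from $S_t$. Otherwise add them all to $S_t$. Call the result $S$.
4. Put $J=\{k:\ell_k^{S_t}(\lambda_{t+1})=0\}$ and $E=S_t\cup J$. Stop if $E$ is not regular.
5. While some slack of $S$ is negative just below $\lambda_{t+1}$, replace $S$ by $S\triangle e$, where $e$ is the first edge with such a slack.
6. Stop if $|S|>c$. Otherwise set $S_{t+1}=S$, increase $t$ by one, and return to Step 2.

*Output:* $T=t+1$, the knots $\lambda_0,\dots,\lambda_T$, and the patterns $S_0,\dots,S_{T-1}$.

Steps 2 and 3 are NM's update. Indeed, the zero of the slack is

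$$\frac{\Gamma_{u,\mathcal A}\Gamma_{\mathcal A,\mathcal A}^{-1}\mathbf v_{\mathcal A}-v_u}{\sigma-\Gamma_{u,\mathcal A}\Gamma_{\mathcal A,\mathcal A}^{-1}\mathbf s}\quad\text{if }u\notin\mathcal A,\qquad -\frac{[\Gamma_{\mathcal A,\mathcal A}^{-1}\mathbf v_{\mathcal A}]_u}{[\Gamma_{\mathcal A,\mathcal A}^{-1}\mathbf s]_u}\quad\text{if }(u,\sigma)\in S.$$

These are their entry and exit values, and the remaining slacks equal $2\lambda$. We read their algorithm as ignoring undefined ratios and stopping at $\lambda=0$. It is then Algorithm 1 with $S$ tested in place of $E$ in Step 4, and with Step 5 omitted.

Call a positive knot *simple* if the maximum in Step 2 is attained by a single edge.

**Theorem 1.** *Let $\widehat\Sigma$ and $\widehat\Sigma'$ be positive semi-definite.*

*(a) Algorithm 1 stops after finitely many steps, with $\infty=\lambda_0>\lambda_1>\dots>\lambda_T\ge0$. For each $t<T$ and each finite $\lambda\in[\lambda_{t+1},\lambda_t]$, formula (2.2) with $S=S_t$ gives a global minimizer of $F_\lambda$.*

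*(b) The minimizer is unique for every $\lambda>\lambda_T$. It is also unique at $\lambda_T$ if the algorithm stops in Step 6, or if both matrices are positive definite.*

*(c) If all positive knots of NM's algorithm are simple, it returns the same knots and segments as Algorithm 1. Thus (a) and (b) hold for it unchanged.*

**Remark 1.** Step 5 acts only when NM's next segment would be wrong, because a negative slack at $\lambda>0$ means that moving that coordinate lowers $F_\lambda$. The test in Step 4 can stop earlier than theirs only if an entry coincides with an exit or some slack vanishes identically. Otherwise $E$ is the larger of $S_t$ and $S$. Continuity of the path follows from (a) and (b), since adjacent pieces give the same minimizer at their common knot.

The proof is in Section S1, and its idea is as follows. Nonnegative slacks certify optimality. Moreover, the products of the slacks of two patterns, summed over the indices where the patterns differ, are at most zero. Below a simple knot the old slack is negative, so the new one has the correct sign, for entries and exits alike. At a tie, the same inequality prevents Step 5 from cycling.

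### 2.3 Covariance matrix estimation

The rest of this section is not needed for Theorem 1. Let the two groups have positive definite latent correlation matrices $\Sigma,\Sigma'$ and total sample sizes $m,m'$. Each group consists of independent non-paranormal datasets, each containing at least two i.i.d. observations.

In the first group, average the Kendall matrices of the datasets with weights proportional to their sizes, and call the result $\widehat\tau$. Put $\widetilde\Sigma=\sin(\pi\widehat\tau/2)$ entrywise. For $\mu>0$, let $\widehat\Sigma\succeq0$ satisfy

$$\|\widehat\Sigma-\widetilde\Sigma\|_\infty\le\min_{Q\succeq0}\|Q-\widetilde\Sigma\|_\infty+\mu/2. \tag{2.4}$$

Define $\widehat\Sigma'$ likewise. The smoothed projection of Zhao et al. (2014), which NM adopt, satisfies (2.4). It minimizes $\max_{\|U\|_1\le1}\{\langle U,Q-\widetilde\Sigma\rangle-\mu\|U\|_F^2/2\}$ over $Q\succeq0$, and this quantity lies between $\|Q-\widetilde\Sigma\|_\infty-\mu/2$ and $\|Q-\widetilde\Sigma\|_\infty$.

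### 2.4 Sample complexity analysis

Let $\mathcal A^*$ be the support of $\Delta^*$, with $s=|\mathcal A^*|\ge1$. Let $\Gamma^*,\mathbf v^*$ be the population versions of $\Gamma,\mathbf v$. For $\eta>2$, put

$$H=\Gamma^*_{\mathcal A^*,\mathcal A^*},\qquad \kappa=\|H^{-1}\|_{1,\infty},\qquad \alpha=1-\max_{u\notin\mathcal A^*}\|\Gamma^*_{u,\mathcal A^*}H^{-1}\|_1,$$

$$\tilde\delta=\sqrt{8\pi^2\eta\log d},\qquad \varepsilon=\frac{\tilde\delta}{\sqrt m}+\frac\mu2,\qquad \varepsilon'=\frac{\tilde\delta}{\sqrt{m'}}+\frac\mu2,\qquad \theta=\varepsilon+\varepsilon'+\varepsilon\varepsilon'.$$

**Theorem 2.** *Suppose $\alpha>0$. With probability at least $1-2d^{2-\eta}$, for every $\lambda\ge72s\kappa\theta/\alpha$, the objective (2.1) has a unique minimizer $\widehat\Delta(\lambda)$. Its support lies in $\mathcal A^*$, and*

$$\|\widehat\Delta(\lambda)-\Delta^*\|_\infty\le(1+\alpha/10)\kappa\lambda.$$

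To compare with NM, set $\bar\varepsilon=\max\{\varepsilon,\varepsilon'\}$ and

$$A=\frac{\alpha}{4-\alpha},\qquad \tilde M=\frac{24s\kappa(2s\kappa+1)}{\alpha},\qquad \bar\lambda=\max\Big\{\frac1A,\frac{\tilde M(A+2)}4\Big\},$$

$$K=\{\kappa+3s\kappa^2(A^2+2A)\}(1+2\bar\lambda)+3s\kappa^2(A+2).$$

In this notation their sample-size condition implies $\bar\varepsilon\le A$, their max-norm error bound is $2K\bar\varepsilon$, and their penalty is

$$\lambda_{\rm NM}=\max\big\{2(\varepsilon+\varepsilon')/A,\ \tilde M\big(\theta+\mu(1+\mu)/4\big)\big\}.$$

**Corollary 1.** *Suppose also that $\bar\varepsilon\le A$. Theorem 2 applies to both $\lambda=\tilde M\theta$ and $\lambda=\lambda_{\rm NM}$. On its event, the max-norm errors are at most $2K\bar\varepsilon$ and $\frac52K\bar\varepsilon$, respectively, and the Frobenius errors are at most $\sqrt s$ times these. If all nonzero entries of $\Delta^*$ have magnitude at least $4K\bar\varepsilon$, as in NM's Theorem 3, both choices recover every sign.*

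The proofs are in Section S2.

## 3. Results

The following examples concern NM's statements after the sign correction in (2.1).

### 3.1 Uniqueness at the last knot

Take

$$\widehat\Sigma=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad \widehat\Sigma'=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad \mathbf z=\operatorname{vec}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

The off-diagonal edge enters at the simple knot $\lambda_1=2$. Since $\Gamma\mathbf z=0$, both algorithms stop with $T=1$. For $a\ge0$ we have $F_\lambda(-a\mathbf z)=2a(\lambda-2)$. Thus there is a ray of minimizers at $\lambda_T$, and no minimizer below it.

### 3.2 Simultaneous events

Take $c\ge2$ and the positive definite matrices

$$\widehat\Sigma=\begin{pmatrix}2&2\\2&6\end{pmatrix},\qquad \widehat\Sigma'=\begin{pmatrix}1&2\\2&5\end{pmatrix}.$$

Here $\mathbf v=\operatorname{vec}(I)$, so NM's algorithm adds both diagonal entries with sign $-1$ at $\lambda_1=1$. It continues with

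$$\Gamma_{\mathcal A,\mathcal A}=\begin{pmatrix}2&4\\4&30\end{pmatrix},\qquad (x_{11},x_{22})=\frac{1-\lambda}{22}(-13,\,1).$$

For $0<\lambda<1$ we have $x_{22}>0$ and $\partial F_\lambda/\partial x_{22}=2\lambda\ne0$, so this is not a minimizer. Step 5 deletes the entry $(2,2)$ and gives the correct segment, on which $x_{11}=-(1-\lambda)/2$ is the only nonzero entry.

### 3.3 The error constant

Let $d=3$, $\eta=4$ and $0<\alpha<1$. Let the standard normal pair $(X_1,X_2)$ have correlation $1/2$ in the first group and $-1/2$ in the second. In both groups, let $X_3$ equal $(1-\alpha)X_1$ plus independent Gaussian noise, so that $X_3$ has variance one. Then

$$\mathcal A^*=\{(1,2),(2,1)\},\qquad \Delta^*_{12}=-\tfrac43,\qquad H=\begin{pmatrix}1&-1/4\\-1/4&1\end{pmatrix}.$$

Thus $\kappa=4/3$ and $H^{-1}\mathbf 1=\kappa\mathbf 1$. For $u\notin\mathcal A^*$, the row $\Gamma^*_{u,\mathcal A^*}$ is $1-\alpha$ times a row of $H$ if $u\in\{(2,3),(3,2)\}$, and is zero otherwise. So $\alpha$ agrees with its definition in Section 2.4.

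Take $\lambda=\lambda_{\rm NM}\ge\frac54\tilde M\mu$, with $\mu$ small and $m,m'$ large. On the event of Theorem 2, which has probability at least $7/9$, both estimated entries on $\mathcal A^*$ are negative. Hence $\mathbf r_{\mathcal A^*}=\lambda\mathbf 1$, and (S2.1)–(S2.2) below give

$$\|\widehat\Delta-\Delta^*\|_\infty\ge(1-\alpha/10)\kappa\lambda\ge\tfrac54(1-\alpha/10)\kappa\tilde M\mu.$$

NM's bound $2K\bar\varepsilon$ tends to $K\mu$ as $m,m'\to\infty$, and $K/(\kappa\tilde M)\to1$ as $\alpha\to0$. Therefore the correction factor $5/4$ cannot be lowered.

## 4. Conclusions

The solution-path theorem rests on two uses of $\Gamma\succeq0$. The first compares a candidate with an arbitrary vector and gives optimality and uniqueness. The second compares two candidates and justifies every change of the active set. The argument proves finite termination, but gives no polynomial bound on the number of knots or on the work at a tie.

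## Supplementary Materials

### S1. Proof of Theorem 1

**Lemma 1.** *Let $\lambda\ge0$ and $\mathbf r=\Gamma\mathbf x+\mathbf v$. Suppose that $|r_u|\le\lambda$ and $r_ux_u=-\lambda|x_u|$ for all $u$. Then $\mathbf x$ minimizes $F_\lambda$. It is the only minimizer if $\Gamma_{\mathcal B,\mathcal B}$ is invertible for some, possibly empty, set $\mathcal B\supseteq\{u:|r_u|=\lambda\}$.*

*Proof.* For every $\mathbf y$,

$$F_\lambda(\mathbf y)-F_\lambda(\mathbf x)=\tfrac12(\mathbf y-\mathbf x)^\top\Gamma(\mathbf y-\mathbf x)+\sum_u\big(\lambda|y_u|+r_uy_u\big).$$

All terms are nonnegative, so $\mathbf x$ is a minimizer. For any minimizer $\mathbf y$ they all vanish. The sum forces $\mathbf y$, like $\mathbf x$, to be supported in $\mathcal B$. The quadratic term then forces $\mathbf y=\mathbf x$. ∎

By (2.3), the lemma applies to $\mathbf x^S(\lambda)$ whenever all slacks of $S$ are nonnegative at $\lambda$.

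**Lemma 2.** *If $S$ and $S'$ are subsets of one regular pattern, then for every $\lambda$,*

$$\sum_{k\in S\triangle S'}\ell_k^S(\lambda)\,\ell_k^{S'}(\lambda)\le0.$$

*Equality holds only if all slacks in the sum vanish.*

*Proof.* Let $\mathbf x,\mathbf r$ and $\mathbf x',\mathbf r'$ correspond to $S$ and $S'$. Then

$$0\le(\mathbf x-\mathbf x')^\top\Gamma(\mathbf x-\mathbf x')=\sum_u(x_u-x'_u)(r_u-r'_u).$$

By (2.3), a coordinate active in both patterns or in neither contributes zero. An index $k=(u,\sigma)\in S\setminus S'$ contributes $x_u(-\lambda\sigma-r'_u)=-\ell_k^S\ell_k^{S'}$, and the case $k\in S'\setminus S$ is symmetric. Equality forces $\mathbf x=\mathbf x'$ by regularity, and then these slacks vanish by (2.3). ∎

*Proof of Theorem 1.* We show by induction that **$S_t$ is regular and its slacks are nonnegative just below $\lambda_t$.** This holds for $S_0$, whose slacks are $\lambda\pm v_u$. Assume it for $S_t$.

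*Along the segment.* By Step 2, each slack of $S_t$ is either identically zero or positive on $(\lambda_{t+1},\lambda_t)$. By Lemma 1, $\mathbf x^{S_t}(\lambda)$ is a minimizer on the closed segment.

*Across the knot.* Suppose $\lambda_{t+1}>0$, and let $\mathbf x=\mathbf x^{S_t}(\lambda_{t+1})$ and $\mathbf r=\Gamma\mathbf x+\mathbf v$. Then $E=\{(u,\sigma):r_u=-\lambda_{t+1}\sigma\}$, which is a pattern with active set $\mathcal B=\{u:|r_u|=\lambda_{t+1}\}$. Suppose that $E$ is regular, since otherwise the algorithm stops.

Any $S$ with $S\triangle S_t\subseteq J$ is contained in $E$, so it is regular. The vector $\mathbf x$ solves its equations (2.3) at $\lambda_{t+1}$, because the slacks indexed by $J$ vanish there. Hence $\mathbf x^S(\lambda_{t+1})=\mathbf x$, and

$$\ell_k^S(\lambda_{t+1})=\ell_k^{S_t}(\lambda_{t+1})>0\qquad(k\notin J). \tag{S1.1}$$

Step 3 produces such an $S$. By (S1.1), Step 5 changes only edges in $J$, so it stays among such patterns.

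Suppose Step 5 never ends. Then it cycles. Let $e$ be the last edge in the fixed ordering that changes during the cycle. It is added at some pattern $S$ of the cycle and deleted at another, $S'$. Just below $\lambda_{t+1}$:

- edges before $e$ have nonnegative slacks in both patterns;
- $e$ lies in $S\triangle S'$ and has negative slack in both;
- edges after $e$ do not meet $S\triangle S'$.

The sum in Lemma 2 is then positive, a contradiction. So Step 5 ends, which completes the induction.

*Termination.* A nonconstant slack of $S_t$ that defines $\lambda_{t+1}>0$ is negative for all $\lambda<\lambda_{t+1}$. Thus $S_t$ cannot be the pattern of a later segment. There are finitely many patterns, so (a) follows.

*Uniqueness.* For $\lambda>\lambda_1$, apply Lemma 1 with $\mathcal B=\emptyset$. At a knot $\lambda_{t+1}$ that passes Step 4, apply it with the set $\mathcal B$ above. The same $\mathcal B$ works on the next open segment: for $u\notin\mathcal B$, the slacks $\lambda\pm r_u$ of $S_{t+1}$ are not identically zero by (S1.1), so they are positive there. If both input matrices are positive definite, so is $\Gamma$, and $\mathcal B$ may be the full index set. This proves (b).

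*Simple knots.* Assume inductively that the two algorithms agree up to $S_t$ and that no slack of $S_t$ is identically zero. This holds at $t=0$. At a simple knot, $J$ is then a single edge and Step 3 gives $S=S_t\triangle J$. The set $E$ is the larger of $S_t$ and $S$, so the two stopping tests agree.

Suppose the tests pass. The slack of $S_t$ on $J$ is negative below $\lambda_{t+1}$, so by Lemma 2 the slack of $S$ on $J$ is positive there. With (S1.1), all slacks of $S$ are positive just below $\lambda_{t+1}$. Hence Step 5 does nothing and the induction continues. This proves (c). ∎

### S2. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We combine the usual concentration argument for Kendall's tau (Liu et al., 2012) with the primal–dual witness method (Wainwright, 2009).

*Concentration.* If $U$ is a U-statistic of order two on $n$ i.i.d. observations, with kernel in $[-1,1]$, then $\mathbb Ee^{h(U-\mathbb EU)}\le e^{h^2/(2\lfloor n/2\rfloor)}$ (Hoeffding, 1963, Section 5). Since $\lfloor n/2\rfloor\ge n/3$ for $n\ge2$, independence of the datasets gives

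$$\mathbb Ee^{h(\widehat\tau_{ij}-\tau_{ij})}\le e^{3h^2/(2m)},\qquad\text{hence}\qquad \mathbb P(|\widehat\tau_{ij}-\tau_{ij}|>a)\le2e^{-ma^2/6}.$$

The population value satisfies $\Sigma_{ij}=\sin(\pi\tau_{ij}/2)$ (Kruskal, 1958). Take $a=\tilde\delta/(\pi\sqrt m)$ and sum over $i<j$. With probability at least $1-d^{2-\eta}$ we get $\|\widetilde\Sigma-\Sigma\|_\infty\le\tilde\delta/(2\sqrt m)$. Taking $Q=\Sigma$ in (2.4) then gives $\|\widehat\Sigma-\Sigma\|_\infty\le\varepsilon$. The second group is treated in the same way. So, with the stated probability,

$$\|\Gamma-\Gamma^*\|_\infty\le\theta,\qquad \|\mathbf v-\mathbf v^*\|_\infty\le\theta.$$

*The minimizer.* The vector $\mathbf x^*=\operatorname{vec}(\Delta^*)$ satisfies $\Gamma^*\mathbf x^*+\mathbf v^*=0$. Since $\|\mathbf v^*\|_\infty\le2$, we have $\|\mathbf x^*\|_\infty\le2\kappa$. Also $\kappa\ge1$, because $\|H\|_\infty\le1$. Put $\rho=s\kappa\theta$, so that $\theta\le\rho\le\alpha\lambda/72$.

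If $\lambda>3$, then $\|\mathbf v\|_\infty\le2+\theta<\lambda$. By Lemma 1 the unique minimizer is zero, and its error is at most $2\kappa\le\kappa\lambda$.

If $\lambda\le3$, then $\|H^{-1}(\Gamma_{\mathcal A^*,\mathcal A^*}-H)\|_{1,\infty}\le\rho\le1/24$. So $\Gamma_{\mathcal A^*,\mathcal A^*}$ is invertible, hence positive definite. Let $\mathbf x$ minimize $F_\lambda$ among vectors supported in $\mathcal A^*$. Coordinatewise optimality gives the conditions of Lemma 1 for $u\in\mathcal A^*$. Write

$$\mathbf r=\Gamma^*(\mathbf x-\mathbf x^*)+\boldsymbol\xi,\qquad \boldsymbol\xi=(\Gamma-\Gamma^*)\mathbf x+\mathbf v-\mathbf v^*,\qquad \nu=\|\boldsymbol\xi\|_\infty.$$

Then

$$(\mathbf x-\mathbf x^*)_{\mathcal A^*}=H^{-1}(\mathbf r-\boldsymbol\xi)_{\mathcal A^*},\qquad\text{so}\qquad\|\mathbf x-\mathbf x^*\|_\infty\le\kappa(\lambda+\nu). \tag{S2.1}$$

It follows that $\nu\le s\theta\|\mathbf x\|_\infty+\theta\le\rho(3+\lambda+\nu)$, and therefore

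$$\nu\le6\rho/(1-\rho)\le\alpha\lambda/10. \tag{S2.2}$$

For $u\notin\mathcal A^*$, these two displays give $|r_u|\le(1-\alpha)(\lambda+\nu)+\nu<\lambda$. By Lemma 1 with $\mathcal B=\mathcal A^*$, the vector $\mathbf x$ is the unique global minimizer. The error bound follows from (S2.1) and (S2.2). ∎

*Proof of Corollary 1.* We have $\tilde M\ge72s\kappa/\alpha\ge2/A$. So Theorem 2 applies to both penalties, and the second term attains the maximum in $\lambda_{\rm NM}$. From $\mu\le2\bar\varepsilon\le2A$ we obtain

$$\tilde M\theta\le2(1+A)\tilde M\bar\varepsilon,\qquad \lambda_{\rm NM}\le\tfrac52(1+A)\tilde M\bar\varepsilon.$$

Since $\alpha\le4A$ and $A\le1/3$,

$$(1+\alpha/10)(1+A)\kappa\tilde M\le(1+6A)\kappa\tilde M\le K.$$

This gives both max-norm bounds. Support inclusion gives the Frobenius bounds. Both max-norm errors are less than $4K\bar\varepsilon$, which gives sign recovery. ∎

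## References

Bland, R. G. (1977). New finite pivoting rules for the simplex method. *Mathematics of Operations Research 2*, 103–107.

Bringmann, B., D. Cremers, F. Krahmer, and M. Möller (2018). The homotopy method revisited: Computing solution paths of $\ell_1$-regularized problems. *Mathematics of Computation 87*. arXiv:1605.00071.

Cottle, R. W., J.-S. Pang, and R. E. Stone (1992). *The Linear Complementarity Problem*. Academic Press.

*cvxcla: an operator-based critical line algorithm for the exact mean-variance frontier* (2026). arXiv:2612.22982.

Efron, B., T. Hastie, I. Johnstone, and R. Tibshirani (2004). Least angle regression. *The Annals of Statistics 32*, 407–499.

Gärtner, B., J. Giesen, M. Jaggi, and T. Welsch (2009). A combinatorial algorithm to compute regularization paths. arXiv:0903.4856.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*, 13–30.

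Klafszky, E. and T. Terlaky (1989). Some generalizations of the criss-cross method for the linear complementarity problem of oriented matroids. *Combinatorica 9*, 189–198.

Kruskal, W. H. (1958). Ordinal measures of association. *Journal of the American Statistical Association 53*, 814–861.

Liu, H., F. Han, M. Yuan, J. Lafferty, and L. Wasserman (2012). High-dimensional semiparametric Gaussian copula graphical models. *The Annals of Statistics 40*, 2293–2326.

Mairal, J. and B. Yu (2012). Complexity analysis of the lasso regularization path. *Proceedings of ICML*. arXiv:1205.0079.

Murty, K. G. (1974). Note on a Bard-type scheme for solving the complementarity problem. *Opsearch 11*, 123–130.

Nikahd, M. and S. A. Motahari (in press). Efficient learning of sparse differential networks in multi-source non-paranormal models. *Statistica Sinica*. doi:10.5705/ss.202025.0275.

Osborne, M. R., B. Presnell, and B. A. Turlach (2000). A new approach to variable selection in least squares problems. *IMA Journal of Numerical Analysis 20*, 389–403.

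Rohn, J. (1990). A short proof of finiteness of Murty's principal pivoting algorithm. *Mathematical Programming 46*, 255–256.

Rosset, S. and J. Zhu (2007). Piecewise linear regularized solution paths. *The Annals of Statistics 35*, 1012–1030.

Still, G. (2018). Lectures on parametric optimization: An introduction. *Optimization Online*.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electronic Journal of Statistics 7*, 1456–1490.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (lasso). *IEEE Transactions on Information Theory 55*, 2183–2202.

Yuan, H., R. Xi, C. Chen, and M. Deng (2017). Differential network analysis via lasso penalized D-trace loss. *Biometrika 104*, 755–770.

Zhao, T., K. Roeder, and H. Liu (2014). Positive semidefinite rank-based correlation matrix estimation with application to semiparametric graph estimation. *Journal of Computational and Graphical Statistics 23*, 895–922.
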